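# Noisy Independent Component Analysis with an Unknown Pattern of Error Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear model with $L$ measurements and $K$ independent kurtotic factors, the quasi-JADE estimator of Bonhomme and Robin needs a list of *valid pairs*: pairs of errors such that every error cumulant of order two to four involving both is zero. We ask what is identified when one only knows that at least $J$ of the $P=L(L-1)/2$ pairs are valid and that there are at most $K<P$ factors. For each error distribution and almost every loading matrix, the loadings are identified if $J\ge K+1$, and this bound is sharp. For almost every loading matrix and all error distributions at once, the exact condition is $J\ge (P+K)/2$. If the loadings are wanted only up to column scale, about a quarter of the pairs is enough. The exact condition is then $J>\binom{\lfloor L/2\rfloor}{2}$, provided that $L\ge12$ and $K\le L/4$, or that $L$ is large and $K\le L-3$. In these ranges, a polynomial-time estimator of the column directions is root-$N$ consistent down to the threshold, uniformly over error distributions, under bounded eighth moments.

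**JEL codes:** C14, C38.

**Keywords:** noisy ICA, correlated errors, cumulants, identification, moment selection.

## 1 Introduction

Consider $N$ i.i.d. observations of $L$ measurements generated by

$$Y=\Lambda X+U,\tag{1}$$

where the $K$ factors in $X$ are independent of one another and of the errors $U$. Without a restriction on the dependence between errors, any factor could be absorbed into $U$. Bonhomme and Robin (2009, BR hereafter) assume that certain pairs of errors behave as independent pairs in all cumulants up to order four. We call such pairs *valid*. From a list of $J$ valid pairs, BR generically identify up to $\min\{J,L\}$ kurtotic factors, and estimate their loadings by an algorithm called quasi-JADE.

BR treat the list as given, while noting that there may be no natural choice for it. We ask how many valid pairs there must be when nobody says which they are.

The answer depends on the order of two quantifiers. One may fix the distribution of $(X,U)$ and exclude a null set of loadings. Or one may require a single null set to work for all distributions, so that errors are free to imitate the factors. The answer also depends on whether one wants the loadings themselves or only the directions of their columns. Directions are all that is needed when one loading per factor is normalized to one, as in measurement error models. With $P=L(L-1)/2$ and $K<P$, we obtain the following conditions.

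| | Each distribution, almost all $\Lambda$ | Almost all $\Lambda$, every distribution |
|---|---|---|
| Loadings | iff $J\ge K+1$ | iff $J\ge (P+K)/2$ |
| Directions | $J\ge2$ suffices if $K<L$ | iff $J>\binom{\lfloor L/2\rfloor}{2}$ (†) |

(†) For $L\ge 12$ and $K\le L/4$, or for $L$ large and $K\le L-3$. Theorem 4 treats other values of $K$.

In the first column, ignorance of the list costs one pair, even when $K>L$. Our main result is the last entry, which says that a quarter of the pairs is enough against all error distributions. Valid pairs can thus be outnumbered almost three to one. With the dimensions of BR's stock return application, $L=25$ and $K=3$, there are 300 pairs. The thresholds are then 4 and 152 for the loadings, while 2 and 67 pairs suffice for the directions.

Earlier work on dependent errors mostly fixes the pattern of dependence. This is so in BR and, at second order, in Grzebyk, Wild and Chouanière (2004). Ardiyansyah and Sodomaco (2023) count dimensions in higher-order models with independent errors. Mesters and Zwiernik (2024) impose known zeros on the cumulants of the sources. Eriksson and Koivunen (2004) need no list, but their results apply only if the errors are themselves linear mixtures of independent shocks. Deterministic guarantees for low-rank plus sparse decompositions allow an unknown pattern, but require it to be sparse (Chandrasekaran *et al.*, 2011, Anandkumar *et al.*, 2016). Here, more than half of the fourth-order cumulants may be contaminated.

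The closest analogue is estimation with some invalid instruments, where identification obeys a majority or a plurality rule (Kang *et al.*, 2016, Guo *et al.*, 2018). Our condition $J\ge(P+K)/2$ comes from the same reasoning: two large lists must overlap. The quarter rule has a different source. A fourth-order cumulant has room for a pair from each of two competing lists, so even disjoint lists can be compared. We know of no earlier result of this kind.

Section 2 sets out the model. Section 3 states the identification results and Section 4 the estimators. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and moment restrictions

### 2.1 The model

We index cumulants by monomials. For $\alpha=x_{i_1}\cdots x_{i_p}$, let $c_Y(\alpha)=\mathrm{Cum}(Y_{i_1},\dots,Y_{i_p})$, and let $\lambda^\alpha$ be the value of $\alpha$ at the vector $\lambda$. A pair $e=\{\ell,m\}$, $\ell\ne m$, is identified with $x_\ell x_m$. A set of pairs *covers* $\alpha$ if one of its members divides $\alpha$.

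The pair $e$ is *valid* if $c_U(\alpha)=0$ for every multiple $\alpha$ of $e$ of degree 2, 3 or 4. This is the restriction in BR's Assumption A2. Let $\mathcal J(U)$ be the set of all valid pairs. Throughout, $1\le K<P$ and $1\le J\le P$.

**Assumption A1** *Factors and errors are centered and have finite fourth moments. The factors have variance one, and $X_1,\dots,X_K,U$ are independent.*

**Assumption A2** *$\#\mathcal J(U)\ge J$.*

A distribution of $(X,U)$ is *admissible* if it satisfies A1 and A2 and each of its $K$ factors has a nonzero fourth cumulant $\kappa_k=\kappa_4(X_k)$.

A *rival* is a triple $(M,X',U')$ that satisfies A1 and A2, has at most $K$ factors, and is such that $MX'+U'$ is distributed as $Y$. No rank or kurtosis condition is imposed on rivals. Their number of factors must be bounded, since an independent shock inside $U$ could otherwise be renamed a factor. We write $\lambda_k$ and $\mu_k$ for the columns of $\Lambda$ and $M$.

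The *loadings* are identified if every rival has $M=\Lambda$ up to the order and signs of the columns. The *directions* are identified if this holds up to order and nonzero scale factors. Either property holds

- *pointwise* if, for each admissible distribution, it holds for $\Lambda$ outside a Lebesgue null set;
- *uniformly* if this null set can be chosen independently of the distribution.

### 2.2 Moment restrictions

By A1, for $\alpha$ of degree $p\in\{2,3,4\}$,

$$c_Y(\alpha)=\sum_k\kappa_p(X_k)\lambda_k^\alpha+c_U(\alpha).\tag{2}$$

The *slice* of a pair $e$ is the $L$-by-$L$ matrix $\Omega_Y(e)=[c_Y(e\,x_ix_j)]$. Its *profile* $z_Y(e)$ is the vector of all $c_Y(e\beta)$, with $\beta$ of degree 0, 1 or 2. Then

$$\Omega_Y(e)=\sum_k\kappa_k\lambda_k^e\,\lambda_k\lambda_k^{\mathrm T}+\Omega_U(e),\qquad z_Y(e)=\sum_k\lambda_k^e\,g_k+z_U(e),\tag{3}$$

where the vectors $g_k$ do not depend on $e$. A pair is valid exactly when $z_U(e)=0$.

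For a set $\mathcal H$ of quadratic monomials, let $q_{\mathcal H}(x)=(x^e)_{e\in\mathcal H}$, and let the cone $\mathcal X_{\mathcal H}$ be the Zariski closure of $q_{\mathcal H}(\mathbb C^L)$. We call $\Lambda$ *regular* if two conditions hold.

**(R1)** Every square submatrix of $[\lambda_k^\alpha]$, with rows indexed by the monomials of degree at most four, is nonsingular.

**(R2)** Whenever $\#\mathcal H\ge K+L$, the $q_{\mathcal H}(\lambda_k)$ are smooth points of $\mathcal X_{\mathcal H}$. Their span meets $\mathcal X_{\mathcal H}$ only in the $K$ lines that they generate, and meets the tangent space at $q_{\mathcal H}(\lambda_k)$ only in the $k$th line.

Since $K<P$, (R2) applies to the set of all $P+L$ quadratic monomials. So the only rank-one matrices in the span of the $\lambda_k\lambda_k^{\mathrm T}$ are their multiples. This is the condition used by Wang and Seigal (2024) for overcomplete ICA.

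**Lemma 1** *Almost every $\Lambda$ is regular.*

The next lemma says exactly when two lists of pairs can explain the same data.

**Lemma 2** *Let $\Lambda X$ and $MX'$ have factors as in A1, and let $\mathcal H,\mathcal H'$ be sets of pairs. The following are equivalent.*

*(a) There are errors $U,U'$ satisfying A1, with $\mathcal H\subseteq\mathcal J(U)$ and $\mathcal H'\subseteq\mathcal J(U')$, such that $\Lambda X+U$ and $MX'+U'$ have the same distribution.*

*(b) $c_{\Lambda X}(\alpha)=c_{MX'}(\alpha)$ for every $\alpha$ of degree 2 to 4 that is covered by both $\mathcal H$ and $\mathcal H'$.*

Both lemmas are proved in Appendix A. All our positive results use only moments up to order four, whereas the negative ones hold even if the whole distribution of $Y$ is known.

## 3 Identification results

### 3.1 Pointwise identification

**Theorem 1** *(i) Fix an admissible distribution. For almost every $\Lambda$, any $K$ profiles $z_Y(e)$ are linearly independent, and $K+1$ profiles are dependent if and only if all their pairs are valid.*

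*(ii) The loadings are pointwise identified if and only if $J\ge K+1$.*

See Appendix A.3. When $J\ge K+1$, the number of factors is one less than the size of the smallest dependent set of profiles, their spark in the sense of Donoho and Elad (2003). The set $\mathcal J(U)$ is the union of the dependent sets of that size. In robust subspace recovery, a property like (i) is taken as an assumption (Hardt and Moitra, 2013). Here it is a conclusion, however degenerate the error cumulants may be.

Directions require fewer pairs.

**Theorem 2** *Let $K<L$ and fix an admissible distribution. For almost every $\Lambda$, the slice $\Omega_Y(e)$ has rank $K$ if $\Omega_U(e)=0$, and larger rank otherwise. The directions are pointwise identified if $J\ge2$.*

Appendix A.4 has the proof.

### 3.2 Uniform identification of the loadings

**Theorem 3** *The loadings are uniformly identified if and only if $J\ge(P+K)/2$.*

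The obstruction, given in Appendix A.5, is the transfer of Gaussian variance between factors and errors discussed by Davies (2004). It changes the lengths of the columns and leaves their directions alone.

### 3.3 Uniform identification of the directions

Let $h=\lfloor L/2\rfloor$, and let $J^*$ be the smallest $J$ for which the directions are uniformly identified. By Theorem 3, $J^*\le P$.

**Theorem 4** *(i) For $L\ge4$ and every $K<P$,*

$$\binom h2<J^*\le\left\lceil\binom h2+L\sqrt{2K}\right\rceil .$$

*(ii) If $L\ge12$ and $K\le L/4$, then $J^*=\binom h2+1$.*

*(iii) There is an absolute constant $L_0$ with the following property. If $L\ge L_0$ and $K\le L$, then $J^*=\binom h2+1$, except when $L$ is odd and $K\ge L-2$, in which case $J^*=\binom h2+2$.*

Appendix B is devoted to the proof. By (i), $J^*/P\to1/4$ as $L\to\infty$ whenever $K=o(L^2)$, which includes strongly overcomplete models. We say that $(L,K,J)$ is *in the sufficient range* if $J$ is at least the upper bound in (i), or at least the value given by (ii) or (iii) when these apply.

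To see where the quarter comes from, suppose that the true valid pairs involve one half of the measurements and those of a rival involve the other half. The only cumulants that both lists declare free of noise have two indices in each half. They do not change if the loadings are multiplied by $s$ in one half and by $1/s$ in the other.

With more than $\binom h2$ pairs on each list, some measurement $v$ appears on both, say in $\{v,m\}$ and $\{v,m'\}$. Then $\mathrm{Cum}(Y_v,Y_m,Y_{m'},Y_i)$ is free of noise in both representations, for every $i$. The proof shows that there are enough such cumulants to tie all the rows of $\Lambda$ together.

Two examples illustrate the theorem, for $L$ and $K$ as in (ii). First, MA($q$) errors have at least $\binom{L-q}{2}$ valid pairs. So every $q<L/2$ is allowed, and the ordering of the measurements need not be known. Second, let an unknown block of just under $\sqrt3L/2$ errors be arbitrarily dependent, the other errors being independent. For large $L$, nearly $9/16$ of the fourth-order cumulants can then be contaminated, and the directions remain identified.

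**Remark.** The quarter rule belongs to BR's fourth-order notion of validity. Suppose that validity is required up to order five in all representations, and that the true factors also have nonzero fifth cumulants. Then $J\ge K+L$ identifies the directions at every regular $\Lambda$ (see the end of Appendix B.3).

## 4 Estimation

Hats denote empirical cumulants, computed from sample moments using the known zero mean.

### 4.1 Selection of the valid pairs

Call a set of pairs *nearly dependent* if the matrix of its profiles $\hat z_Y(e)$ has smallest singular value at most $N^{-1/4}$. Let $\hat K+1$ be the smallest size of such a set, and let $\hat{\mathcal J}$ be the union of the nearly dependent sets of that size. This is a moment selection procedure in the spirit of Andrews (1999).

**Theorem 5** *Fix an admissible distribution with finite eighth moments and $J\ge K+1$. For almost every $\Lambda$, $\Pr\{\hat K=K,\ \hat{\mathcal J}=\mathcal J(U)\}\to1$. Hence, for $K\le L$, quasi-JADE based on $(\hat K,\hat{\mathcal J})$ coincides, with probability tending to one, with quasi-JADE based on the true $K$ and all valid pairs.*

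The search is polynomial in $L$ for fixed $K$. It can be avoided if $K<L$ and $U=\Pi\varepsilon$ for independent shocks with positive excess kurtosis. In that case $c_U(x_\ell^2x_m^2)=\sum_j\pi_{\ell j}^2\pi_{mj}^2\kappa_4(\varepsilon_j)$ vanishes only for valid pairs. By Theorem 2, for almost every $\Lambda$ these are the pairs whose slices have minimal rank.

### 4.2 Uniformly consistent estimation of the directions

Theorem 5 is a pointwise statement. The following estimator, for given $J$ and $K\le L$, has a uniform guarantee. It combines the two-slice method of Leurgans, Ross and Abel (1993) with the consensus principle of Fischler and Bolles (1981).

1. For each two distinct pairs $e,f$, let $O$ contain orthonormal eigenvectors for the $K$ eigenvalues of $\hat\Omega_Y(e)$ that are largest in modulus. Set $A=O^{\mathrm T}\hat\Omega_Y(e)O$ and $B=O^{\mathrm T}\hat\Omega_Y(f)O$.
2. Let $G$ contain unit eigenvectors of $BA^{-1}$. Form the candidate $M=OG$, with weights $\kappa_k'=[G^{-1}AG^{-\mathrm T}]_{kk}/\mu_k^e$. Discard it if a step is undefined or the eigenvalues are not real and distinct.
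3. For every pair $g$, compute the largest absolute entry of $\hat\Omega_Y(g)-\sum_k\kappa'_k\mu_k^g\mu_k\mu_k^{\mathrm T}$. The candidate's score is the $J$th smallest of these $P$ numbers.
4. Let $\hat\Lambda$ be a candidate with the lowest score, or any matrix if none survives.

This takes $O(L^4)$ eigendecompositions and polynomially many other operations. We measure the error in directions by

$$d(\Lambda,M)=\min_\pi\max_k\sin\angle(\lambda_k,\mu_{\pi(k)}),$$

where $\pi$ ranges over permutations, and $d=1$ if $M$ has a zero column.

**Theorem 6** *Let $K\le L$, let $(L,K,J)$ be in the sufficient range, and let $\Lambda$ be regular. Fix a distribution of $X$ as in A1, with nonzero fourth cumulants and finite eighth moments. For each $b<\infty$ there is a constant $C$ such that*

$$\mathbb E\,d(\Lambda,\hat\Lambda)\le CN^{-1/2}$$

*for all $N$ and all error distributions satisfying A1, A2 and $\mathbb E\|U\|^8\le b$.*

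Theorems 5 and 6 are proved in Appendix C.

## 5 Conclusion

The list of valid pairs in noisy ICA can be replaced by a lower bound on its length. For a given error distribution and generic loadings, the price is one pair. Against all error distributions, the loadings require a majority of valid pairs, whereas the directions require asymptotically a quarter when $K=o(L^2)$.

We have not computed $L_0$, and outside cases (ii) and (iii) of Theorem 4 we only bracket $J^*$. The finite-sample behavior of the two estimators also remains to be studied.

# APPENDIX

## A Mathematical proofs

### A.1 Proof of Lemma 1

Distinct monomials are linearly independent functions, so each determinant in (R1) is a nonzero polynomial in $\Lambda$. For the same reason, the irreducible cone $\mathcal X_{\mathcal H}$ spans $\mathbb C^{\mathcal H}$. Its dimension is at most $L$, so in (R2) its codimension is at least $K$.

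We use the generalized trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6): *if an irreducible complex projective variety lies in no hyperplane and has codimension at least $K$, the span of $K$ general points of it contains no other point of it.*

General points are also smooth. The tangent space at one of them has codimension at least $K$, and the cone spans the ambient space, so $K-1$ further general points are independent modulo this tangent space. Thus (R2) holds on a nonempty Zariski open subset of $\mathbb C^{L\times K}$. Its complement meets $\mathbb R^{L\times K}$ in a null set. ∎

### A.2 Proof of Lemma 2

By (2), (a) implies (b). Assume (b), and prescribe the cumulants of orders 2 to 4 of a centered vector $V$ as follows:

- $c_V(\alpha)=-c_{MX'}(\alpha)$ if $\mathcal H$ covers $\alpha$;
- $c_V(\alpha)=-c_{\Lambda X}(\alpha)$ if $\mathcal H'$ covers $\alpha$;
- $c_V(x_\ell^2)=t^2$ for every $\ell$, and all remaining cumulants are zero.

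The first two rules are compatible by (b).

Such a vector exists for large $t$. Indeed, the prescribed moments of $V/t$ up to order four tend to those of the standard normal density $\varphi$. Consider the functions $\varphi(x)\,(1+p(x)1_{\|x\|\le1})$, with $p$ a polynomial of degree at most four. The map from $p$ to the moments of orders 0 to 4 is affine, and its linear part is a positive definite Gram matrix. So all moments close to the normal ones are attained with a small $p$, which gives a density.

Take $X,X',V$ independent, and put $U=MX'+V$ and $U'=\Lambda X+V$. The pairs in $\mathcal H$ are valid for $U$, those in $\mathcal H'$ are valid for $U'$, and $\Lambda X+U=MX'+U'$. ∎

### A.3 Proof of Theorem 1

We first treat the case where two representations share enough valid pairs.

**Lemma 3** *If $\Lambda$ is regular and a rival shares $K$ valid pairs with the true representation, then $M=\Lambda$ up to order and signs.*

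**Proof.** By (3) and (R1), the slices of the shared pairs span the $K$-dimensional space generated by the $\lambda_k\lambda_k^{\mathrm T}$. They also lie in the span of the $\mu_k\mu_k^{\mathrm T}$. So the rival has $K$ factors, and the $\mu_k\mu_k^{\mathrm T}$ form a basis of the same space. By (R2), $\mu_k=s_k\lambda_k$ after reordering. The covariances of the shared pairs give $\sum_k(s_k^2-1)\lambda_k^e=0$, whence $s_k^2=1$ by (R1). ∎

**Part (i).** Let $Q$ have columns $\mathrm{vech}(\lambda_k\lambda_k^{\mathrm T})$, and let $D=\mathrm{diag}(\kappa_k)$. For a set $S$ of pairs, let $Q_S=[\lambda_k^e]_{e\in S,\,k\le K}$, and let $E$ have columns $\mathrm{vech}\,\Omega_U(e)$, $e\in S$. The slices of $S$ are the columns of

$$F(\Lambda)=QDQ_S^{\mathrm T}+E,$$

whose minors are polynomials in $\Lambda$.

If $\#S=K$ and $\Lambda$ is regular, $t^{-4}F(t\Lambda)$ tends to a matrix of rank $K$ as $t\to\infty$. So $F$ has rank $K$ almost everywhere, and any $K$ profiles are independent. By (3), any $K+1$ valid pairs have dependent profiles.

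Now let $\#S=K+1$, and suppose that the profiles of $S$ are dependent on a set of loadings of positive measure. They are then dependent for all $\Lambda$, and so are the columns of $F$. We must show that every pair in $S$ is valid.

*Step 1.* Whenever $Q_S$ has rank $K$, let $c=c(\Lambda)$ be a unit vector with $Q_S^{\mathrm T}c=0$. We claim that $Ec\in\mathrm{col}\,Q$. For each $t$ there is a unit vector $c_t$ with $t^4QDQ_S^{\mathrm T}c_t=-Ec_t$. Thus $Ec_t\in\mathrm{col}\,Q$. Since $QD$ has full column rank, $Q_S^{\mathrm T}c_t\to0$ as $t\to\infty$. So a subsequence of $c_t$ tends to $\pm c$, which proves the claim.

*Step 2.* Let $\Lambda$ be regular. The quadratic form $f(x)=\sum_{e\in S}c_ex^e$ vanishes at each $\lambda_k$. It also has real zeros arbitrarily close to $\lambda_k$ that are not proportional to it. If $\nabla f(\lambda_k)\neq0$, this is because the zero set is locally a manifold of dimension $L-1\ge2$. Otherwise one may change the first coordinate of $\lambda_k$, since $f$ has no square terms.

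Replace $\lambda_k$ by such a zero $\tilde\lambda$. The rank of $Q_S$ and the vector $c$ are unchanged, and $\mathrm{vech}(\tilde\lambda\tilde\lambda^{\mathrm T})\notin\mathrm{col}\,Q$ by (R2). By Step 1, $Ec$ lies in both the old and the new column space. So its coefficient on the $k$th column of $Q$ is zero. As $k$ is arbitrary, $Ec(\Lambda)=0$.

*Step 3.* Take $K+1$ vectors such that every $K$ of them form a regular matrix and the square matrix $[\lambda_k^e]_{e\in S,\,k\le K+1}$ is invertible. The $K+1$ resulting vectors $c$ are proportional to a dual basis of its columns, so they span $\mathbb R^S$. Hence $E=0$.

For regular $\Lambda$, the only linear relation among the slices of $S$ is now $c(\Lambda)$. This must then be the relation among the profiles, and (3) gives $\sum_ec_e(\Lambda)z_U(e)=0$. Since the vectors $c(\Lambda)$ span $\mathbb R^S$, every $z_U(e)$ with $e\in S$ is zero. There are finitely many sets $S$, so (i) follows.

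**Part (ii).** Let $J\ge K+1$, and let $\Lambda$ be regular and satisfy (i). The profiles of a rival's valid pairs lie in a space of dimension at most $K$. By (i), all these pairs belong to $\mathcal J(U)$, and Lemma 3 applies.

Conversely, let $J\le K$. Take independent centered $\xi_k$ with variance $1/2$ and nonzero fourth cumulants. For small $\delta\in\mathbb R^K$, define with independent normal terms

$$X_k=\xi_k+\mathcal N(0,\tfrac12),\qquad X_k'=\frac{\xi_k+\mathcal N(0,\frac12+\delta_k)}{\sqrt{1+\delta_k}},\qquad\mu_k=\sqrt{1+\delta_k}\,\lambda_k.\tag{4}$$

Let $U$ be normal with unit variances, covariance zero on $K$ chosen pairs, and covariance $\eta\ne0$ on the others. Let $S$ be another set of $K$ pairs, and solve $\sum_k\delta_k\lambda_k^e=c_U(e)$ for $e\in S$.

On a small closed ball of matrices satisfying (R1), the solution $\delta$ is nonzero, and it is uniformly small if $\eta$ is small. Let $U'$ be normal with the positive definite covariance matrix $\mathrm{Var}(U)-\Lambda\,\mathrm{diag}(\delta)\Lambda^{\mathrm T}$. Then $S\subseteq\mathcal J(U')$, and $(M,X',U')$ is a rival with different loadings for every $\Lambda$ in the ball. ∎

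### A.4 Proof of Theorem 2

If $\Omega_U(e)=0$, the rank is $K$ by (R1). Otherwise choose $y$ with nonzero entries and $y^{\mathrm T}\Omega_U(e)y\ne0$. Since $K<L$, there is a matrix $\Lambda$ of rank $K$, with nonzero entries, such that $\Lambda^{\mathrm T}y=0$. At the loadings $t\Lambda$, the determinant of $[\Lambda,y]^{\mathrm T}\Omega_Y(e)[\Lambda,y]$ has a nonzero coefficient on $t^{4K}$. So some minor of order $K+1$ of the slice is a nonzero polynomial in the loadings.

Let $e,f$ be valid for a rival. Their slices have rank at most $K$, so for almost every $\Lambda$ we have $\Omega_U(e)=\Omega_U(f)=0$. The slice of $e$ shows that $M$ has rank $K$ and the same column space as $\Lambda$. On this space, the columns of either matrix are eigenvectors of $\Omega_Y(f)\Omega_Y(e)^+$, where $+$ denotes the Moore–Penrose inverse. The eigenvalues $\lambda_k^f/\lambda_k^e$ are distinct by (R1), so the directions coincide. ∎

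### A.5 Proof of Theorem 3

Two sets of $J$ pairs share at least $2J-P$ pairs, so Lemma 3 gives sufficiency.

If $2J-P<K$, choose sets $\mathcal H,\mathcal H'$ of $J$ pairs with fewer than $K$ in common. For any regular $\Lambda$, there is a small $\delta\neq0$ with $\sum_k\delta_k\lambda_k^e=0$ on $\mathcal H\cap\mathcal H'$. With the choices in (4), $\Lambda X$ and $MX'$ have the same third and fourth cumulants, and the same covariances on $\mathcal H\cap\mathcal H'$. Lemma 2 supplies an admissible distribution and a rival with different loadings. ∎

## B Proof of Theorem 4

### B.1 Lower bounds

Let $\Lambda$ be regular, and give $X'$ the same distribution as $X$. Take disjoint sets $V,V'$ of $h$ measurements. Let $\mathcal H$ consist of all pairs in $V$, and $\mathcal H'$ of all pairs in $V'$.

A monomial of degree at most four covered by both has two variables in $V$ and two in $V'$. Obtain $M$ from $\Lambda$ by multiplying the rows in $V$ by $s$ and those in $V'$ by $1/s$, with $s\ne1$ close to one. The directions change, and condition (b) of Lemma 2 holds. Hence $J^*>\binom h2$.

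Now let $L=2h+1$ and $K\ge L-2$, and let $w$ be the remaining measurement. Add one pair joining $V$ to $V'$ to $\mathcal H$, and a disjoint such pair to $\mathcal H'$. No quadratic monomial is covered by both sets, and exactly $2(h-1)=L-3$ cubic monomials $\tau$ are. The only monomials in (b) that involve $x_w$ are the $x_w\tau$.

Since $K>L-3$, there is a small $\delta\ne0$ with $\sum_k\kappa_k\lambda_k^\tau\delta_k=0$ for all these $\tau$. Adding $\delta$ to row $w$ of $\Lambda$ changes the directions and preserves (b). Hence $J^*>\binom h2+1$.

### B.2 A lemma on two graphs

Consider a red graph and a blue graph on $\{1,\dots,L\}$, with degrees $d_v$ and $d_v'$. An edge may have both colors. A *hinge at $v$* is a monomial $x_vx_mx_{m'}$ with $vm$ red and $vm'$ blue, where $m=m'$ is allowed. Let $\mathcal T(W)$ be the set of hinges at vertices of $W$.

**Lemma 4** *Let $(L,K,J)$ be in the sufficient range, and let each graph have at least $J$ edges. Let $\sim$ be an equivalence relation on the vertices such that:*

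*(P1) if $i\sim j$, and $ii'$ and $jj'$ are edges of the same color, then $i'\sim j'$;*

*(P2) for distinct classes $W,W'$, there are fewer than $K$ distinct monomials $\tau x_i$ with $\tau\in\mathcal T(W)$ and $i\in W'$.*

*Then there is only one class.*

**Proof.** Suppose that there are at least two. Let $Z$ be the set of vertices that meet both colors. Let $R$ and $B$ be the sets of vertices that meet red only and blue only. Each color meets at least $h+1$ vertices, so $Z\neq\emptyset$. We record four facts.

**(a)** By (P1), the neighbors of a vertex in one color lie in one class. A connected non-bipartite subgraph of one color also lies in one class, because any two of its vertices are joined by an even walk. If a class contains an edge of some color, no edge of that color leaves it.

**(b)** For distinct classes $W,W'$, (P2) gives $\#\mathcal T(W)<K$. It also gives $\#\mathcal T(W)\cdot\#W'<4K$, since a quartic monomial has at most four factorizations $\tau x_i$. For $v\in Z$, we have $\#\mathcal T(\{v\})\ge\max\{d_v,\ d_v',\ d_vd_v'/2\}$.

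**(c)** At most $2\,\#\mathcal T(W)$ edges of each color meet $Z\cap W$.

To see this, let $\beta(v)$ be the smallest blue neighbor of $v$. For each such red edge choose an endpoint $v\in Z\cap W$, and map the edge $vm$ to the hinge $x_vx_mx_{\beta(v)}$. An edge divides its image, so three edges with a common image would form a triangle. The three values of $\beta$ would be the three opposite vertices, so $\beta$ would permute the triangle cyclically. The triangle would then be blue, and its largest vertex could not be the smallest blue neighbor of either of the others. This contradiction proves (c) for red, and blue is symmetric.

**(d)** If $h\ge4$, at least $h$ edges of some color meet $Z$.

Otherwise $R$ and $B$ each contain more than $\binom h2-(h-1)=\binom{h-1}2$ edges, and so at least $h$ vertices. This forces $L=2h+1$, $\#R=\#B=h$ and $Z=\{v\}$. The red graph has more than $\binom h2$ edges on the $h+1$ vertices $R\cup\{v\}$, so it is connected. It is not bipartite, since $\binom h2+1>(h+1)^2/4$. The same holds for blue on $B\cup\{v\}$. By (a), every vertex is equivalent to $v$, a contradiction.

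We now treat the three parts of the sufficient range.

*Range (i).* By (b), $\min\{d_v,d_v'\}<\sqrt{2K}$ for all $v$. One of the sets $\{v:d_v\ge d'_v\}$ and $\{v:d_v<d'_v\}$ has at most $h$ vertices. If it is the first, count the red edges inside it and those with an endpoint outside it. This gives $J<\binom h2+L\sqrt{2K}$, a contradiction. If it is the second, count blue edges.

*Range (ii).* Here $2K\le h$. The average red degree is at least $(h^2-h+2)/(2h+1)>h/2-1\ge K-1$. By (a), some class $W_1$ has at least $K$ vertices. By (P2), no other class has a hinge, so $Z\subseteq W_1$. By (b) and (c), at most $2(K-1)<h$ edges of each color meet $Z$. This contradicts (d).

*Range (iii).* Here $L$ is large and $K\le L$. All constants in $O(\cdot)$ are absolute.

By (a) and the average degree, some class $W_1$ has at least $L/5$ vertices. By (b), the vertices of $Z\setminus W_1$ have both degrees at most 20. By (b) and (c), at most $2L$ edges of each color meet $Z\cap W_1$. So $R$ and $B$ each contain at least $\binom h2-22L$ edges. It follows that both have $h+O(1)$ vertices, and that $\#Z=O(1)$.

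The red graph on $R$ lacks only $O(L)$ edges. It therefore has a non-bipartite component with $h-O(1)$ vertices, which lies in one class. The same holds for blue on $B$.

Suppose that these two classes differ. Then every class differs from some class with at least $L/5$ vertices. By (b), all degrees in $Z$ are at most 20. So $O(1)$ edges meet $Z$, contradicting (d).

Both components therefore lie in one class $W$. It has $L-O(1)$ vertices and, by (a), no edge leaves it. Split $W$ into $V=\{v\in W:d_v\ge d_v'\}$ and $V'=W\setminus V$. Let $r$ be the number of red edges meeting $V'$, and $r'$ the number of blue edges meeting $V$. Call these edges *stray*. Since $\#Z=O(1)$ and $\min\{d_v,d_v'\}<\sqrt{2L}$, we have $r,r'=O(\sqrt L)$.

Counting red edges gives $\binom{\#V}2\ge\binom h2-O(\sqrt L)$, so $\#V\ge h$. Likewise $\#V'\ge h$. As $W$ is not the only class, $L=2h+1$, $\#V=\#V'=h$, and the last vertex is isolated.

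Put $j=J-\binom h2\ge1$. Then $r,r'\ge j$, and the blue graph on $V'$ lacks at most $r'-j$ edges. So each stray red edge divides at least $h-1-(r'-j)$ hinges that have at least two variables in $V'$. Each stray blue edge likewise divides at least $h-1-(r-j)$ hinges that have at least two variables in $V$. These two kinds of hinges are different, and two distinct edges divide at most one common cubic monomial.

If $r+r'\ge3$, we obtain $\#\mathcal T(W)\ge3h-O(\sqrt L)>L$, contradicting (b). So $r=r'=j=1$, and $K>\#\mathcal T(W)\ge2(h-1)=L-3$. Thus $L$ is odd, $K\ge L-2$ and $J=\binom h2+1$. This case is excluded from range (iii). ∎

### B.3 Upper bounds

We prove a quantitative statement, which will also give Theorem 6.

**Lemma 5** *Let $(L,K,J)$ be in the sufficient range, let $\Lambda$ be regular, and let all $\kappa_k\ne0$. There is a constant $C$ such that, for all sets $\mathcal H,\mathcal H'$ of $J$ pairs, all $M\in\mathbb R^{L\times K}$ and all $\kappa'\in\mathbb R^K$,*

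$$d(\Lambda,M)\le C\epsilon,\qquad\epsilon=\max_\alpha\Big|\sum_k\kappa_k'\mu_k^\alpha-\sum_k\kappa_k\lambda_k^\alpha\Big|,$$

*where $\alpha$ ranges over the quartic monomials covered by both sets.*

Any rival, padded with zero columns if necessary, has $\epsilon=0$ by Lemma 2. So Lemma 5 completes the proof of Theorem 4.

**Proof.** First, $J\ge K+L$ throughout the sufficient range. In range (i), $L\sqrt{2K}\le J\le L^2/2$ gives $K\le L\sqrt{2K}/4$, while $L\le L\sqrt{2K}/\sqrt2$. In range (ii), $K+L\le 5h/2+1\le\binom h2+1$ because $h\ge6$. In range (iii), it holds for large $L$. So (R2) applies to $\mathcal H$.

If the lemma fails, there is a sequence of choices with $d_n>n\epsilon_n$. Since $d_n\le1$, we have $\epsilon_n\to0$. We may keep $\mathcal H$ and $\mathcal H'$ fixed. We drop the index $n$, and reach a contradiction by showing that $d=O(\epsilon)$ along a subsequence.

*Step 1: products of a pair from each list.* Write $q=q_{\mathcal H}$ and $q'=q_{\mathcal H'}$. The monomials $ee'$, with $e\in\mathcal H$ and $e'\in\mathcal H'$, give

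$$\sum_k\kappa_k'\,q(\mu_k)q'(\mu_k)^{\mathrm T}=\sum_k\kappa_k\,q(\lambda_k)q'(\lambda_k)^{\mathrm T}+O(\epsilon).\tag{5}$$

The sum on the right has rank $K$ by (R1). So eventually all $\kappa'_k$ are nonzero and the $q(\mu_k)$ are independent. Their span is within $O(\epsilon)$ of the span $\mathcal S$ of the $q(\lambda_k)$.

Pass to a subsequence along which each $q(\mu_k)$ converges in projective space. The limit lies in $\mathcal S\cap\mathcal X_{\mathcal H}$, so by (R2) it is some $q(\lambda_j)$. By the tangent space condition in (R2), the projective distance to this limit is $O(\epsilon)$. Two of the $q(\mu_k)$ cannot have the same limit, since a limit of the lines joining them would be a tangent line contained in $\mathcal S$. After reordering,

$$q(\mu_k)=a_k\big(q(\lambda_k)+O(\epsilon)\big)$$

for nonzero scalars $a_k$, which need not be bounded. Multiplying (5) by a left inverse of the matrix with columns $q(\mu_k)/a_k$ yields $\kappa'_ka_k\,q'(\mu_k)=\kappa_k\,q'(\lambda_k)+O(\epsilon)$.

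Write $u\simeq u'$ for $u=u'(1+O(\epsilon))$. Put $s_{ik}=\mu_{ik}/\lambda_{ik}$ and $b_k=\kappa_k/(\kappa'_ka_k)$. As the entries of $\Lambda$ are nonzero,

$$s_{\ell k}s_{mk}\simeq a_k\ \text{ for }\{\ell,m\}\in\mathcal H,\qquad s_{\ell k}s_{mk}\simeq b_k\ \text{ for }\{\ell,m\}\in\mathcal H'.\tag{6}$$

*Step 2: hinges.* Color $\mathcal H$ red and $\mathcal H'$ blue. Define $i\sim j$ if $s_{ik}\simeq s_{jk}$ for all $k$. This is an equivalence relation, and (6) gives (P1).

If $\tau$ is a hinge at $v$, then $\alpha=\tau x_i$ is covered by both sets for every $i$. By (6), $s_{vk}\ne0$ and

$$\kappa'_k\mu_k^\alpha\simeq\kappa_k\lambda_k^\alpha\,\frac{s_{ik}}{s_{vk}}.$$

Suppose that two classes $W,W'$ produce at least $K$ such monomials, with $v\in W$ and $i\in W'$. Fix one such $v$ and $i$, and set $\rho_k=s_{ik}/s_{vk}$. For each of these monomials,

$$\sum_k\kappa_k\lambda_k^\alpha(\rho_k-1)=O\big(\epsilon(1+\|\rho\|)\big).$$

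By (R1), the system has rank $K$. Hence $\rho$ is bounded and $\rho_k=1+O(\epsilon)$, that is, $W=W'$. This proves (P2).

By Lemma 4 there is one class. So $\mu_k=s_{1k}(\lambda_k+O(\epsilon))$ with $s_{1k}\ne0$, and $d=O(\epsilon)$. ∎

For the remark in Section 3.3, note that Step 1 uses only $J\ge K+L$, and gives (6) with equalities when $\epsilon=0$. The fifth-order monomials $ee'x_i$ then give

$$\sum_k\lambda_k^e\lambda_k^{e'}\big(\kappa_5(X_k)\lambda_{ik}-\kappa_5(X'_k)a_kb_k\mu_{ik}\big)=0 .$$

Letting $e$ range over $\mathcal H$, (R1) shows that each bracket vanishes. So $\mu_k$ is proportional to $\lambda_k$.

## C Asymptotic theory of the estimators

Let $\eta_N$ be the largest absolute error in the empirical cumulants of orders 2 to 4. By the Cauchy–Schwarz inequality, $\mathbb E\eta_N\le CN^{-1/2}$, where $C$ depends only on $L$ and a bound on $\mathbb E\|Y\|^8$.

**Proof of Theorem 5.** The smallest singular value of each set of profiles is estimated with error $O_p(N^{-1/2})$, and there are finitely many sets. With probability tending to one, the nearly dependent sets are therefore exactly the dependent sets. Theorem 1(i) concludes. ∎

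**Proof of Theorem 6.** Let $\mathcal H$ be a set of $J$ valid pairs, and take distinct $e,f\in\mathcal H$. Their population slices do not depend on the error distribution. At these slices, $\Omega_Y(e)$ has rank $K$, and $BA^{-1}$ has the distinct real eigenvalues $\lambda_k^f/\lambda_k^e$. Steps 1 and 2 of the algorithm then reproduce every sum $\sum_k\kappa_k\lambda_k^\alpha$ of degree four, and the fitted sums are smooth functions of the two slices in a neighborhood.

So there are constants $\eta_0>0$ and $C_1$, independent of the error distribution, such that the candidate from $(e,f)$ has score at most $C_1\eta_N$ whenever $\eta_N\le\eta_0$. The winning candidate then fits the empirical slices of some set $\mathcal H'$ of $J$ pairs to within $C_1\eta_N$.

On the quartic monomials covered by both $\mathcal H$ and $\mathcal H'$, its fitted cumulants are within $(C_1+1)\eta_N$ of $\sum_k\kappa_k\lambda_k^\alpha$. Lemma 5 gives $d(\Lambda,\hat\Lambda)\le C_2\eta_N$. If instead $\eta_N>\eta_0$, then $d\le1\le\eta_N/\eta_0$. Taking expectations ends the proof. ∎
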